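\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\renewcommand{\thesection}{\Roman{section}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\named}[1]{\textbf{\textit{(#1).}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ones}{\mathbf{1}}

\title{\Large\bf Hierarchical Selective Recruitment in Linear-Threshold Networks:\\
An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hierarchical selective recruitment models goal-driven attention by a
chain of linear-threshold networks, each much faster than the one above
it. Its main theorem, due to Nozari and Cort\'es, assumes that
inhibition reaches all task-irrelevant nodes, that the reduced top
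layer has bounded solutions, and that the reduced task-relevant part of
each lower layer is globally exponentially stable under every constant
input. It concludes that, on compact intervals of positive times and in
the limit of timescale separation, a suitable control silences the
task-irrelevant nodes while the others track equilibria set from above.
The known proof combines a converse Lyapunov theorem with a Tikhonov
theorem for differential inclusions. We give a short, self-contained
proof that uses neither. It rests on one Gronwall estimate, propagated
from the fastest layer to the slowest. The timescale ratios may tend to
zero at arbitrary relative rates. The boundedness assumption can be
dropped, and when it holds, a constant control depending on the initial
state suffices.
\end{abstract}

\section{Introduction}

To follow one voice in a noisy room, the brain has to sustain the
activity that encodes this voice and suppress the activity that encodes
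the others. Nozari and Cort\'es~\cite{NC1,NC2} proposed hierarchical
selective recruitment (HSR) as a dynamical account of this ability. In
their model, brain areas form a chain of linear-threshold networks
ordered from slow to fast. Each layer inhibits the task-irrelevant part
of the next one and steers its task-relevant part.

The central result of HSR is~\cite[Thm IV.3]{NC2}, which shows that this
mechanism works for any number of layers under a stability condition on
each layer. Our aim is to prove it from first principles. The argument
rests on a simple observation: a layer feels the tracking error of the
layer below only through the time integral of that error. The initial
transient of a faster layer may be large, but it is so brief that its
integral is negligible.

\subsubsection*{Literature Review}

The proof in~\cite{NC2} has three ingredients. First, the equilibrium
maps of the layers are shown to be piecewise affine and hence Lipschitz.
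Second, each inhibited layer is shown to be globally exponentially
stable (GES) when the layer above is frozen. This uses a cascade
lemma~\cite[Lemma A.2]{NC1}, which depends on a converse Lyapunov
theorem for switched affine systems~\cite[Thm A.1]{NC2} and, through it,
on Kurzweil's smoothing construction~\cite{Kurzweil}. Third, the layers
are eliminated one at a time by Veliov's Tikhonov theorem for
differential inclusions~\cite[Prop.~1]{Veliov}. Each elimination sends
one timescale ratio to zero with the remaining ones held fixed. The
later treatments that we know of, the thalamocortical
extension~\cite{MC} and the survey~\cite{MNC}, also rely on a
generalized Tikhonov theorem.

Singular perturbations with several small parameters go back to
Tikhonov~\cite{Tikhonov} and Hoppensteadt~\cite{Hoppensteadt}. More
recent approaches use nested Lyapunov functions~\cite{SGCD} or, for two
timescales, contraction~\cite{CBD}. Contraction gives explicit error
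bounds but is a stronger hypothesis than GES.

The devices used below are classical. Comparing a fast variable with its
frozen dynamics on short time windows is standard in singular
perturbations and stochastic approximation, see,
e.g.,~\cite{AV,LST,Borkar}. Deducing stability from a decrease at
sampling times is in the spirit of~\cite{AP}. Our proof that the
equilibrium maps are Lipschitz combines Robinson's viewpoint of
polyhedral graphs~\cite{Robinson} with the subdivision of segments
in~\cite[Lemma IV.2]{NC2}. The idea of overpowering the input to the
task-irrelevant nodes, by feedback or by a large constant, comes
from~\cite{NC1,NC2}.

\subsubsection*{Statement of Contributions}

Our main contribution is a proof of~\cite[Thm IV.3]{NC2} that invokes no
singular perturbation theorem, no converse Lyapunov theorem, and no
result of~\cite{NC1,NC2}. We work with the trajectory of the full
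network throughout and prove a single error estimate by induction on the
layer. Beyond existence and uniqueness for Lipschitz equations, we use
only Gronwall's inequality, the Bolzano--Weierstrass theorem, and the
fact that projections of polyhedra are polyhedra.

Under the inhibition and stability hypotheses of~\cite{NC2}
(Assumptions~\ref{as:B} and~\ref{as:GES} below), the argument has three
by-products. First, it directly gives the joint limit in all timescale
ratios, even if the GES constants depend on the input. Second, with
feedback-feedforward control it does not need the reduced top layer to
be bounded. Third, when that layer is bounded, it shows that a constant
control, chosen according to the initial state, is enough.%
\footnote{We write $\|\cdot\|$ for the Euclidean norm and its induced
matrix norm, and $\ones$ for a vector of ones. Vector inequalities are
entrywise. For a vector $m$ with entries in $(0,\infty]$, $[0,m]$ is the
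box of real vectors $x$ with $0\le x\le m$, and $[\,\cdot\,]_0^m$ is the
entrywise projection onto it, a $1$-Lipschitz map. A polyhedron is a
finite intersection of closed half-spaces. A system is GES on a box
towards $y^*$ if there are $M\ge1$ and $\lambda>0$ with
$\|y(s)-y^*\|\le Me^{-\lambda s}\|y(0)-y^*\|$ for all $s\ge0$ and all
$y(0)$ in the box.}

\section{Problem Statement}

We use the model of~\cite{NC2}. Layer $i\in\{1,\dots,N\}$ has state
$x_i\in\R^{n_i}$, with $x_i(0)\in[0,m_i]$, and dynamics
\begin{equation}\label{eq:net}
 \tau_i\dot x_i=-x_i+\big[W_{i,i-1}x_{i-1}+W_{i,i}x_i+W_{i,i+1}x_{i+1}
 +B_iu_i+c_i\big]_0^{m_i}.
\end{equation}
All terms that refer to layers $0$ and $N+1$ are zero. By variation of
constants, $x_i(t)$ is a weighted average of points of $[0,m_i]$, so it
stays in this box.

The first $r_i$ nodes of layer $i$ are task-irrelevant and the others
are task-relevant. Superscripts $0$ and $1$ mark the corresponding
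blocks of vectors and matrices, as in $x_i=(x_i^0,x_i^1)$. The control
$u_i\in\R^{p_i}_{\ge0}$ acts only on task-irrelevant nodes, so
$B_i^1=0$. The top layer has $r_1=0$ and no control.

\begin{assumption}\label{as:B}
\named{Inhibition reaches every task-irrelevant node}
For each $i\ge2$ there is $v_i\ge0$ such that $B_i^0v_i\le-\ones$.
\end{assumption}

This spells out a convention of~\cite{NC2}, where the control is
inhibitory and the proof uses that $B_i^0$ has no zero row. Indeed, if
$B_i^0\le0$ has no zero row, a large multiple of $\ones$ serves
as~$v_i$.

Let $\epsilon_i=\tau_{i+1}/\tau_i$ and
$\epsilon=(\epsilon_1,\dots,\epsilon_{N-1})$. The limit $\epsilon\to0$
is always taken with $\tau_1$ and the initial state $x(0)$ fixed, and
with no relation imposed among the $\epsilon_i$. The problem is to find
controls of the form
\begin{equation}\label{eq:form}
 u_i(t)=K_ix_i(t)+\bar u_i(t),\qquad \bar u_i(t)\ge0,\qquad i=2,\dots,N,
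\end{equation}
under which, in this limit, $x_i^0$ vanishes and $x_i^1$ follows the
equilibrium determined by $x_{i-1}^1$. As in~\cite{NC2}, the feedforward
term $\bar u_i(t)$ is supplied by layer $i-1$ and may depend on
$x_{i-1}(t)$.

\section{Selective Recruitment in Multilayer Networks}

The equilibrium maps $h_N,\dots,h_2$ are defined recursively, together
with the stability hypothesis.

\begin{assumption}\label{as:GES}
\named{Stability of the reduced task-relevant subnetworks}
For $i=N,\dots,2$ and every $d\in\R^{n_i-r_i}$, the system
\begin{equation}\label{eq:relevant}
 \dot y=-y+\big[W_{i,i}^{11}y
 +W_{i,i+1}^{11}h_{i+1}(W_{i+1,i}^{11}y+c_{i+1}^1)+d\big]_0^{m_i^1}
\end{equation}
has a unique equilibrium, denoted $h_i(d)$, and is GES on $[0,m_i^1]$
towards it. The GES constants may depend on~$d$.
\end{assumption}

This is hypothesis (ii) of~\cite[Thm IV.3]{NC2}, required here only for
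the actual value of $c_{i+1}^1$. We need two lemmas, whose short proofs
are in the Appendix. The first uses only the existence and uniqueness of
the equilibria, so it also shows that~\eqref{eq:relevant} is well posed.

\begin{lemma}\label{lem:lip}
\named{Equilibrium maps are Lipschitz}
Under Assumption~\ref{as:GES}, each $h_i$ is globally Lipschitz.
\end{lemma}

Next, we describe how layer $i$ would evolve if the layer above were
frozen at $a$, the layer below were at equilibrium, and inhibition were
perfect. With $P_i\xi=(0,\xi^1)$, let
\begin{align*}
 H_i(a)&=\big(0,\;h_i((W_{i,i-1}a+c_i)^1)\big) &&(2\le i\le N),\\
 g_i(\xi,a)&=W_{i,i-1}a+W_{i,i}\xi+W_{i,i+1}H_{i+1}(\xi)+c_i
 &&(1\le i\le N),\\
 f_i(\xi,a)&=-\xi+P_i[g_i(\xi,a)]_0^{m_i} &&(1\le i\le N).
\end{align*}
By Lemma~\ref{lem:lip}, we can fix $L$ such that these maps are
$L$-Lipschitz in each argument and $\|W_{i,i+1}\|$, $\|H_i(0)\|$,
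$\|g_i(0,0)\|$ are all at most $L$. Let $\phi_i^a(s,\xi)$ be the flow of
the \emph{frozen layer} $d\xi/ds=f_i(\xi,a)$. For $i=1$ the argument $a$
plays no role, and $\bar x_1(t)=\phi_1^0(t/\tau_1,x_1(0))$ solves the
reduced-order model
\[
 \tau_1\dot{\bar x}_1=-\bar x_1+\big[W_{1,1}^{11}\bar x_1
 +W_{1,2}^{11}h_2(W_{2,1}^{11}\bar x_1+c_2^1)+c_1^1\big]_0^{m_1^1},
 \qquad \bar x_1(0)=x_1(0).
\]

\begin{lemma}\label{lem:frozen}
\named{Frozen layers are GES}
Under Assumption~\ref{as:GES}, for each $i\ge2$ and $a\in\R^{n_{i-1}}$
there are $M_i(a)\ge1$ and $\lambda_i(a)>0$ such that
\[
 \|\phi_i^a(s,\xi)-H_i(a)\|\le M_i(a)e^{-\lambda_i(a)s}\|\xi-H_i(a)\|,
 \qquad s\ge0,\quad \xi\in[0,m_i].
\]
\end{lemma}

We can now state and prove the main result.

\begin{theorem}\label{thm:main}
\named{Multilayer selective inhibition and recruitment}
Let~\eqref{eq:net} satisfy Assumptions~\ref{as:B} and~\ref{as:GES}. Apply
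to the layers $i=2,\dots,N$ either
\begin{itemize}
\item[(a)] the feedback-feedforward control
 $u_i=\kappa\,(1+\ones^Tx_{i-1}+\ones^Tx_i)\,v_i$ with $\kappa\ge L$, or
\item[(b)] provided that $\bar x_1$ is bounded on $[0,\infty)$, the
 constant control $u_i\equiv\kappa v_i$, with $\kappa$ above a threshold
 that depends on $x(0)$ but not on the time constants.
\end{itemize}
Then, for all $0<\underline t<\bar t<\infty$ and $i=2,\dots,N$,
\begin{subequations}\label{eq:goal}
\begin{align}
 &\lim_{\epsilon\to0}\ \sup_{t\in[0,\bar t]}\|x_1(t)-\bar x_1(t)\|=0,\\
 &\lim_{\epsilon\to0}\ \sup_{t\in[\underline t,\bar t]}\|x_i^0(t)\|=0,\\
 &\lim_{\epsilon\to0}\ \sup_{t\in[\underline t,\bar t]}
 \big\|x_i^1(t)-h_i\big(W_{i,i-1}^{11}x_{i-1}^1(t)+c_i^1\big)\big\|=0.
\end{align}
\end{subequations}
\end{theorem}

\begin{proof}
With either control the closed loop is globally Lipschitz, so its
solution exists for all $t\ge0$. Define the errors
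\[
 E_1=\|x_1-\bar x_1\|,\qquad
 E_i=\|x_i-H_i(x_{i-1})\|\quad(2\le i\le N),\qquad E_{N+1}=0.
\]
Set $b_i=M_i(x_{i-1}(0))E_i(0)$ and $\mu_i=\lambda_i(x_{i-1}(0))$ for
$2\le i\le N$, and $b_1=0$, $\mu_1=1$. These numbers do not depend on
$\epsilon$ or $\kappa$, and $E_i(0)\le b_i$. Let $T=T(\epsilon)$ be the
first time in $[0,\bar t]$ at which $E_i=b_i+1$ for some $i\le N$, and
let $T=\bar t$ if there is no such time.

\smallskip
\emph{(i) Comparison with the frozen layers.} On $[0,T]$ we have
\[
 \|x_1\|\le\|\bar x_1\|+1,\qquad
 \|x_i\|\le L(1+\|x_{i-1}\|)+b_i+1\quad(i\ge2).
\]
Hence all $\|x_i\|$ are bounded on $[0,T]$ by some $R$ independent of
$\epsilon$ and $\kappa$. In case (b) we choose $R$ using
$\sup_{t\ge0}\|\bar x_1(t)\|$, so that it is also independent of
$\bar t$ and $\tau_1$, and we require $\kappa\ge L(1+2R)$.

Each entry of $g_i=g_i(x_i,x_{i-1})$ is at most
$L(1+\|x_{i-1}\|+\|x_i\|)$, and $\|x_j\|\le\ones^Tx_j$ because
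$x_j\ge0$. By Assumption~\ref{as:B}, both controls therefore give
\begin{equation}\label{eq:inhib}
 g_i^0+B_i^0u_i\le0\qquad\text{on }[0,T],
\end{equation}
that is, $[g_i+B_iu_i]_0^{m_i}=P_i[g_i]_0^{m_i}$. The argument of the
threshold in~\eqref{eq:net} differs from $g_i+B_iu_i$ by
$W_{i,i+1}(x_{i+1}-H_{i+1}(x_i))$. Thus, for $1\le i\le N$,
\[
 \|\tau_i\dot x_i-f_i(x_i,x_{i-1})\|\le LE_{i+1}\qquad\text{on }[0,T].
\]
In particular, $\tau_i\|\dot x_i\|\le C$ on $[0,T]$, with $C$
independent of $\epsilon$. Moreover, for any $a$ and any
$0\le s\tau_i\le t\le T$, Gronwall's inequality on the window
$[t-s\tau_i,t]$ gives
\begin{equation}\label{eq:window}
 \big\|x_i(t)-\phi_i^a\big(s,x_i(t-s\tau_i)\big)\big\|
 \le\frac{Le^{Ls}}{\tau_i}\int_{t-s\tau_i}^t
 \big(E_{i+1}(\theta)+\|x_{i-1}(\theta)-a\|\big)\,d\theta .
\end{equation}

\smallskip
\emph{(ii) The error estimate.} We prove by induction on $i=N,\dots,1$
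that, as $\epsilon\to0$,
\begin{equation}\label{eq:claim}
 E_i(t)\le b_ie^{-\mu_it/\tau_i}+o(1)\qquad
 \text{uniformly in }t\in[0,T].
\end{equation}
For $i<N$, integrating~\eqref{eq:claim} for layer $i+1$ yields
\begin{equation}\label{eq:below}
 \frac1{\tau_i}\int_{t-s\tau_i}^tE_{i+1}(\theta)\,d\theta
 \le\epsilon_i\frac{b_{i+1}}{\mu_{i+1}}+s\cdot o(1),
\end{equation}
while for $i=N$ this integral is zero. If $i=1$, then~\eqref{eq:claim}
follows at once from~\eqref{eq:window} and~\eqref{eq:below} with $a=0$
and $s=t/\tau_1\le\bar t/\tau_1$.

Let $i\ge2$ and suppose that~\eqref{eq:claim} fails. Then there are
$\eta>0$, a sequence $\epsilon\to0$, and times $t=t(\epsilon)\in[0,T]$
such that
\begin{equation}\label{eq:bad}
 E_i(t)\ge b_ie^{-\mu_it/\tau_i}+\eta .
\end{equation}
Pass to a subsequence along which $x_{i-1}(t)$ converges to some $a$ and
$t/\tau_i$ either is bounded or tends to infinity. Consider any bounded
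choice of $s=s(\epsilon)\in[0,t/\tau_i]$. Across the window
$[t-s\tau_i,t]$, the state $x_{i-1}$ moves by at most
$Cs\epsilon_{i-1}\to0$. Together with~\eqref{eq:below}, this shows that
the right-hand side of~\eqref{eq:window} tends to zero. Since
$H_i(x_{i-1}(t))\to H_i(a)$, Lemma~\ref{lem:frozen} gives
\begin{equation}\label{eq:back}
 E_i(t)\le M_i(a)e^{-\lambda_i(a)s}\|x_i(t-s\tau_i)-H_i(a)\|+o(1).
\end{equation}
If $t/\tau_i$ is bounded, take $s=t/\tau_i$. The window then starts at
time $0$, so $a=x_{i-1}(0)$, and the first term on the right
of~\eqref{eq:back} equals $b_ie^{-\mu_it/\tau_i}$. If
$t/\tau_i\to\infty$, take a constant $s$ with
$M_i(a)e^{-\lambda_i(a)s}(R+\|H_i(a)\|)\le\eta/2$, noting that
eventually $s\le t/\tau_i$. In both cases~\eqref{eq:back}
contradicts~\eqref{eq:bad}. This proves~\eqref{eq:claim}.

\smallskip
\emph{(iii) Conclusion.} For small $\epsilon$, \eqref{eq:claim} gives
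$E_i(T)<b_i+1$ for every $i$, so $T=\bar t$. As $b_1=0$ and
$\tau_i\to0$ for $i\ge2$, it follows that $E_1\to0$ uniformly on
$[0,\bar t]$ and $E_i\to0$ uniformly on $[\underline t,\bar t]$. Finally,
for $i\ge2$ we have $\|x_i^0\|\le E_i$ and
\[
 \big\|x_i^1-h_i(W_{i,i-1}^{11}x_{i-1}^1+c_i^1)\big\|
 \le\|x_i-H_i(P_{i-1}x_{i-1})\|
 \le E_i+L\|x_{i-1}^0\|\le E_i+LE_{i-1},
\]
which proves~\eqref{eq:goal}.
\end{proof}

\begin{remark}
\named{Relation to the original statement}
The limits~\eqref{eq:goal} are the conclusions of~\cite[Thm IV.3]{NC2},
and both controls are nonnegative and of the form~\eqref{eq:form}. In
(a), $K_i=\kappa v_i\ones^T$ and
$\bar u_i(t)=\kappa(1+\ones^Tx_{i-1}(t))v_i$. This one law serves all
initial states. It does not need hypothesis (i) of that theorem, the
boundedness of the reduced-order model. In (b), which uses that
hypothesis, $K_i=0$ and the signal $\bar u_i$ itself is independent of
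$\epsilon$, $\underline t$ and $\bar t$. The original statement thus
follows whether $\bar u_i$ is read as an output of layer $i-1$ or as a
function of time fixed before the limit is taken.
\hfill$\square$
\end{remark}

\begin{remark}
\named{Bilayer networks with a general top layer}
Let $N=2$, keep both assumptions, and replace the top layer by a
well-posed system $\tau_1\dot x_1=\gamma(x_1,x_2,t)$, as
in~\cite[Thm III.2]{NC2}. Suppose that $\gamma$ is locally bounded and
that $x_1$ is bounded uniformly in the signal $x_2$. Omit $E_1$ from the
definition of $T$. The argument for $i=2$ uses only~\eqref{eq:inhib} and
bounds on $x_1$ and $\tau_1\dot x_1$ over $[0,T]$, so again $E_2\to0$
uniformly on $[\underline t,\bar t]$. This applies to a large constant
control $\kappa v_2$. When $W_{2,1}^{01}=0$ and $c_2^0=0$, it also
applies to any feedback $u_2=K_2x_2$ with
$B_2^0K_2=-[W_{2,2}^{00}\ \ W_{2,2}^{01}]$.
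\hfill$\square$
\end{remark}

\section{Conclusions and Future Work}

We have derived the multilayer recruitment theorem from the window
estimate~\eqref{eq:window}. On the timescale of a given layer, the layer
above barely moves and the error of the layer below has a vanishing
integral, so the layer follows its stable frozen dynamics. The resulting
bound~\eqref{eq:claim} covers the initial transients and keeps the
trajectories bounded on the time interval considered, so unsaturated
networks need no separate treatment. Like the original theorem, the
result concerns finite horizons and gives no rate in $\epsilon$. A
natural next step is to determine whether the constants in
Assumption~\ref{as:GES} can always be chosen independently of the input,
with a view to explicit rates.

\section*{Appendix: Additional Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:lip}]
We have $y_i=h_i(d)$ if and only if there are $y_{i+1},\dots,y_N$ with
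\begin{align*}
 y_i&=\big[W_{i,i}^{11}y_i+W_{i,i+1}^{11}y_{i+1}+d\big]_0^{m_i^1},\\
 y_j&=\big[W_{j,j-1}^{11}y_{j-1}+W_{j,j}^{11}y_j+W_{j,j+1}^{11}y_{j+1}
 +c_j^1\big]_0^{m_j^1},\qquad i<j\le N.
\end{align*}
Indeed, by uniqueness of the equilibria, the equations for
$j=N,\dots,i+1$ say in turn that
$y_j=h_j(W_{j,j-1}^{11}y_{j-1}+c_j^1)$.

Prescribe, for each scalar threshold, whether its argument is at most
$0$, between $0$ and the saturation level, or at least that level. Each
of these finitely many choices turns the system into linear equations
and nonstrict linear inequalities in $(d,y_i,\dots,y_N)$. Projecting
onto $(d,y_i)$, we see that the graph of $h_i$ is a finite union of
polyhedra. Each of them is the graph of $h_i$ over a polyhedron, and a
function with a convex graph is affine. So $h_i$ is affine on each of
finitely many polyhedra that cover its domain. Let $\ell$ be the largest
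Lipschitz constant of these affine pieces. Any segment $[d,d']$ splits
into finitely many closed subsegments, each contained in one of the
polyhedra. Adding the increments gives
$\|h_i(d)-h_i(d')\|\le\ell\|d-d'\|$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:frozen}]
Write $\phi_s=\phi_i^a(s,\cdot)$, $P=P_i$ and $\xi^*=H_i(a)$. The map
$\phi_s$ preserves $[0,m_i]$, multiplies $\xi^0$ by $e^{-s}$, and is
$e^{Ls}$-Lipschitz by Gronwall's inequality. On the invariant set
$\{\xi^0=0\}$, the frozen layer is~\eqref{eq:relevant} with
$d=(W_{i,i-1}a+c_i)^1$. Hence $\phi_s$ fixes $\xi^*$, and there is
$S\ge2$ such that, for all $\xi\in[0,m_i]$,
\[
 \|\phi_S(\xi)-\xi^*\|
 \le\|\phi_S(P\xi)-\xi^*\|+e^{LS}\|\xi^0\|
 \le\tfrac12\|P\xi-\xi^*\|+e^{LS}\|\xi^0\|.
\]
Let $V(\xi)=\|P\xi-\xi^*\|+4e^{LS}\|\xi^0\|$. Since $P\xi^*=\xi^*$ and
$4e^{-S}\le1$,
\[
 V(\phi_S(\xi))\le\|\phi_S(\xi)-\xi^*\|+e^{LS}\|\xi^0\|
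 \le\tfrac12V(\xi).
\]
Also $\|\xi-\xi^*\|\le V(\xi)\le5e^{LS}\|\xi-\xi^*\|$. Taking
$k=\lfloor s/S\rfloor$, we obtain
\[
 \|\phi_s(\xi)-\xi^*\|\le e^{LS}\|\phi_{kS}(\xi)-\xi^*\|
 \le e^{LS}2^{-k}V(\xi)\le10e^{2LS}\,2^{-s/S}\|\xi-\xi^*\|.\qedhere
\]
\end{proof}

\end{document}
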